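# Global fluctuation formulas for log-gas systems in microscopic environments: universality below β = 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-component log-gas of $N$ particles on an interval or a circle is considered in an environment which may vary on the scale of the interparticle spacing. For $0<\beta<2$ it is proved that $C^2$ linear statistics are asymptotically Gaussian, with the variance predicted by macroscopic electrostatics, in two settings. The first is a gas on $O(N)$ sites, not too strongly clustered, with any site energies for which a macroscopic charge gap stays bounded. The second is a continuous gas whose weights are bounded in $L^p$ for some $p>1$ and satisfy Szegő's condition uniformly. No smoothness, periodicity or smallness of the environment is assumed. For every $\beta\ge2$ the first statement is shown to fail on the circle.

## 1. Introduction

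Eigenvalues of invariant random matrix ensembles, and equal charges in thermal equilibrium under a logarithmic repulsion, both have a law proportional to

$$\prod_{1\le j<k\le N}|x_k-x_j|^\beta\prod_{l=1}^N\mu_N(dx_l),\qquad x_l\in\Gamma. \tag{1.1}$$

The finite measure $\mu_N$ contains the one-body potential and will be called the environment. We treat two geometries together:

- the unit circle, with $x=e^{i\theta}$, $0\le\theta<2\pi$, and $\kappa=1$;
- the interval $[-2,2]$, with $x=2\cos\theta$, $0\le\theta\le\pi$, and $\kappa=2$.

Let $\omega$ be the probability measure on $\Gamma$ which is uniform in $\theta$. Put $\mathcal L(f)=\sum_jf(x_j)-\mathbb E\sum_jf(x_j)$ and

$$\sigma^2(f)=\frac2\kappa\sum_{k\in\mathbb Z}|k||\hat f_k|^2,\qquad \hat f_k=\frac1{2\pi}\int_0^{2\pi}f(x(\theta))e^{-ik\theta}d\theta . \tag{1.2}$$

The associated bilinear form is written $\sigma(f,g)$. The global fluctuation formula, in its strong form, is the statement

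$$\lim_{N\to\infty}\mathbb E\,e^{\mathcal L(f)}=e^{\sigma^2(f)/2\beta}\qquad\text{for all real }f\in C^2(\Gamma). \tag{1.3}$$

It implies a central limit theorem with convergence of all moments. It also implies that the truncated two-point correlation converges, as a distribution off the diagonal, to

$$-\frac1{\beta\pi^2(x-y)^2}\frac{4-xy}{[(4-x^2)(4-y^2)]^{1/2}}\qquad\text{or}\qquad-\frac1{4\pi^2\beta\sin^2((\theta-\theta')/2)}. \tag{1.4}$$

The first expression is the universal correlation of Brézin and Zee [1] and Beenakker [2].

Forrester [3] obtained both expressions from linear response and macroscopic electrostatics. His argument makes no use of the microscopic structure of the system. It assumes instead that the system is in a conductive phase, and so raises the question of which systems are.

For regular potentials, Gaussian fluctuations at all $\beta$ were established by Johansson [4,5], with many later extensions (see e.g. [6–8]). These proofs use loop equations or changes of variables, and they need a potential which can be differentiated. Discrete loop equations are available when the interaction is replaced by a particular ratio of gamma functions [9,10]. At $\beta=2$, Breuer and Duits [11] and Duits and Kozhan [12] allow general measures, provided the recurrence coefficients of the orthogonal polynomials converge near the index $N$.

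An environment with structure on the scale $1/N$ is different, because it can pin the particles. For a weak periodic potential with one well per particle, the renormalization arguments of Schmid [13] and of Kane and Fisher [14] suggest a threshold at $\beta=2$. For the related integer-valued chain with inverse-square couplings, Garban [15] has proved that discreteness is invisible at sufficiently high temperature.

The present paper gives a criterion for conduction which holds throughout $0<\beta<2$, for strong and irregular environments. Let $S\subset\Gamma$ be a finite set of sites, let $V:S\to\mathbb R$, and take $\mu_N=\sum_{x\in S}e^{-V(x)}\delta_x$. The set $A$ of occupied sites then has probability proportional to $e^{-H(A)}$, where

$$H(A)=\sum_{x\in A}V(x)-\beta\sum_{\{x,y\}\subset A}\log|x-y| . \tag{1.5}$$

Let $\mathcal E(n)=\min_{|A|=n}H(A)$. For the $i$th site, let $r_i$ be the smaller of $1/N$ and the distance in $\theta$ to the nearest other site. We call $(S,V)$ *$K$-admissible* if

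$$|S|\le KN,\qquad\sum_i\log\frac1{Nr_i}\le KN, \tag{1.6}$$

and if there are integers $0\le N_-\le N-N/K$ and $N+N/K\le N_+\le|S|$ such that

$$G(\mathcal E):=\frac{\mathcal E(N_+)-\mathcal E(N)}{N_+-N}-\frac{\mathcal E(N)-\mathcal E(N_-)}{N-N_-}\le K. \tag{1.7}$$

The quantity $G(\mathcal E)$ is a charge gap: the difference between the chemical potentials for adding and for removing a macroscopic number of particles.

**Theorem 1.** *Let $0<\beta<2$. Formula (1.3) holds for every sequence $(S_N,V_N)$ which is $K$-admissible with $K$ independent of $N$.*

**Theorem 2.** *Let $0<\beta<2$ and $\mu_N=w_N\,\omega$, where $w_N\ge0$ is measurable. Formula (1.3) holds if, for some $p>1$,*

$$\sup_N\int w_N^p\,d\omega<\infty,\qquad\inf_N\int\log w_N\,d\omega>-\infty . \tag{1.8}$$

**Theorem 3.** *Let $\beta\ge2$ and $\varepsilon>0$. There are $K$ and a $K$-admissible sequence, with $S_N$ the $2N$th roots of unity, such that $\operatorname{var}\sum_j\cos\theta_j\le\varepsilon$ for all large $N$. Formula (1.3) would give the limit $1/\beta$.*

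Remark: Write $\Delta(B)=\prod_{\{x,y\}\subset B}|x-y|$. Hadamard's inequality, applied to the Vandermonde determinant in the basis $e^{ik\theta}$ or $2\cos k\theta$, gives

$$\Delta(B)^2\le(4n)^n\qquad(B\subset\Gamma,\ |B|=n). \tag{1.9}$$

For the $M$th roots of unity, $\Delta^2=M^M$. Taking $N_-=0$ and $N_+=M$ shows that this lattice is admissible whenever $N/M$ stays in a compact subset of $(0,1)$ and $\sum|V|=O(N)$. Theorem 2 covers all uniformly bounded measurable potentials. By the ergodic theorem it also covers almost every realization of $w_N=e^{-U(N\theta)}$, where $U$ is a measurable stationary process with $\mathbb E|U|+\mathbb Ee^{-pU}<\infty$.

Some condition like (1.7) is necessary, since $N$ sufficiently deep wells freeze the gas at any $\beta$. The condition is designed for gases which fill $\Gamma$, as in [3]. Soft edges and void or saturated regions are not treated here.

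In Section 2 the gas is written as a $\beta=2$ gas in a random log-correlated potential. In Section 3 the effect of the environment at $\beta=2$ is reduced to a reflection coefficient. The random potential scrambles its phase, and this forces it to vanish. Sections 4 and 5 remove the random potential and prove Theorem 1. Theorems 2 and 3 are proved in Sections 6 and 7.

## 2. Electrostatic estimates

This section shows that the coupling can be raised, at the price of a random potential, without losing the bound on the charge gap. Here $\beta>0$ is arbitrary. The letter $C$ denotes constants independent of $N$ and of the particular $K$-admissible pair. The sites $x_i=x(\theta_i)$ are numbered by increasing angle, and $Q[c]$ means $c^TQc$.

Let $e_1,e_2,\dots$ list, by increasing frequency, the functions $k^{-1/2}\cos k\theta$ and $k^{-1/2}\sin k\theta$ on the circle, or $(2/k)^{1/2}\cos k\theta$ on the interval. Then

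$$-\log|x-y|=\sum_ke_k(x)e_k(y),\qquad\sigma(e_k,e_l)=\delta_{kl}. \tag{2.1}$$

We need a second representation of the logarithm. On the arcs $I=[\phi,\phi+t)$ of $\mathbb R/2\pi\mathbb Z$ with $0<t<\pi$, put the measure $d\nu=d\phi\,dt/(4\sin^2(t/2))$. For $x=x(\theta)$, let $n_x(I)=1_I(\theta)$ on the circle and $n_x(I)=1_I(\theta)+1_I(-\theta)$ on the interval. Then

$$-\log|x-y|=\int\chi_x\chi_y\,d\nu,\qquad\chi_x(I)=\kappa^{-1/2}\Big(n_x(I)-\frac{\kappa t}{2\pi}\Big). \tag{2.2}$$

Indeed, for two points of the circle at angular distance $d$, the integral equals

$$\int_0^\pi\frac{(t-d)_+-t^2/2\pi}{4\sin^2(t/2)}\,dt .$$

This function of $d$ and $-\log(2\sin(d/2))$ have the same second derivative. Both have derivative zero at $\pi$ and mean zero on $[0,\pi]$, so they agree. The interval case follows from $|x-y|=|e^{i\theta}-e^{i\theta'}||e^{i\theta}-e^{-i\theta'}|$.

The first lemma is a version of Onsager's smearing of charges [16].

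**Lemma 1.** *Suppose $|S|\le KN$. There is a positive definite matrix $Q$, with $Q_{ij}=-\log|x_i-x_j|$ for $i\ne j$, having the following properties.*

*(a) For any $J$ and $\varepsilon>0$, and all $N\ge N_0(J,\varepsilon,K)$,*
$$Q[c]\ge(1-\varepsilon)\sum_{k\le J}\Big(\sum_ic_ie_k(x_i)\Big)^2\qquad(c\in\mathbb R^S).$$

*(b) Assume (1.6). If $\sum_ic_i=0$ and all partial sums of $c$ have modulus at most $1$, then $Q[c]\le CN$.*

*Proof.* Define $\psi_i=\kappa^{-1/2}(n_{x_i}1_{t>r_i}-\kappa t/2\pi)\in L^2(\nu)$. For $i\ne j$ we have $n_{x_i}n_{x_j}=0$ when $t<\max(r_i,r_j)$. Hence (2.2) gives

$$R_{ij}:=-\log|x_i-x_j|-\int\psi_i\psi_j\,d\nu=O(r_i+r_j)=O(1/N).$$

With $R_{ii}=0$, the matrix $R$ has norm at most $C$. Let $Q$ be the Gram matrix of the $\psi_i$ plus $R+(\|R\|+1)\mathrm{Id}$. Then

$$\Big\|\sum c_i\psi_i\Big\|^2+|c|^2\le Q[c]\le\Big\|\sum c_i\psi_i\Big\|^2+C|c|^2 . \tag{2.3}$$

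For (a), put $g_k=\int\chi_y\,e_k(y)\,\omega(dy)\big/\int e_k^2\,d\omega$. By (2.1) and (2.2), the $g_k$ are orthonormal in $L^2(\nu)$ and $\int\chi_xg_k\,d\nu=e_k(x)$. Since $|g_k(I)|\le C_kt$, we have $\int\psi_ig_k\,d\nu=e_k(x_i)+O_k(1/N)$. Bessel's inequality gives

$$\Big\|\sum c_i\psi_i\Big\|^2\ge(1-\varepsilon)\sum_{k\le J}\Big(\sum_ic_ie_k(x_i)\Big)^2-\frac{C_{J,\varepsilon}}N|c|^2,$$

and (a) follows from (2.3).

For (b), note that $\sum c_i\psi_i(I)=\kappa^{-1/2}\sum_{r_i<t}c_in_{x_i}(I)$. An arc which meets a site with $r_i>t$ meets no other site. So for almost every arc the last sum is either $0$ or $\sum_ic_in_{x_i}(I)$, and it is bounded by an absolute constant. It vanishes unless $I$ meets a site with $r_i<t$. Such arcs have measure at most

$$\nu(t>1/N)+C\sum_i\log\frac1{Nr_i}\le CN.$$

As $|c|^2\le4|S|$, (2.3) gives (b). ∎

Now let $(S,V)$ be $K$-admissible. Let $A$ be the random set of occupied sites, and let $B_\pm$ attain the minima $\mathcal E(N_\pm)$.

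**Lemma 2.** $\ \mathbb E\,Q[1_A-1_{B_\pm}]\le CN$.

*Proof.* Extend $H$ to $\mathbb R^S$ by $H(c)=\frac\beta2Q[c]+\sum_i(V(x_i)-\frac\beta2Q_{ii})c_i$. Let $c\in[0,1]^S$ have sum $N$ and partial sums $s_i$. For $U$ uniform on $[0,1)$, put $\eta_i=\lfloor s_i+U\rfloor-\lfloor s_{i-1}+U\rfloor$. Then $\eta$ is the indicator of an $N$-point set, $\mathbb E\eta=c$, and Lemma 1(b) applies to $\eta-c$. Therefore

$$\mathcal E(N)\le\mathbb EH(\eta)=H(c)+\tfrac\beta2\mathbb EQ[\eta-c]\le H(c)+CN. \tag{2.4}$$

Write $N=p_+N_++p_-N_-$ with $p_++p_-=1$, so that $p_\pm\ge K^{-2}$. For $\bar c=p_+1_{B_+}+p_-1_{B_-}$ we have, by (1.7),

$$H(\bar c)+\tfrac\beta2p_+p_-Q[1_{B_+}-1_{B_-}]=p_+\mathcal E(N_+)+p_-\mathcal E(N_-)\le\mathcal E(N)+CN .$$

Thus $H(\bar c)\le\mathcal E(N)+CN$, and (2.4) gives $Q[1_{B_+}-1_{B_-}]\le CN$.

The entropy of $A$ is at most $|S|\log2$, so $\mathbb EH(A)\le\mathcal E(N)+CN$. Apply (2.4) to $c=(\bar c+1_A)/2$, for which $H(c)=\frac12H(\bar c)+\frac12H(A)-\frac\beta8Q[1_A-\bar c]$. This gives $\mathbb EQ[1_A-\bar c]\le CN$, and the triangle inequality completes the proof. ∎

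The next step is a Hubbard–Stratonovich transformation. Fix $\gamma>0$. Let $X^0$ be a centred Gaussian vector with covariance $\gamma Q$, independent of $A$, and put $X=X^0+\gamma Q1_A$. By Bayes' formula, the law of $A$ given $X$ is proportional to $e^{-H_X}$, where

$$H_X(B)=H(B)+\tfrac\gamma2Q[1_B]-X\cdot1_B. \tag{2.5}$$

This is (1.5) with coupling $\beta+\gamma$ and potential $V_X(x_i)=V(x_i)+\frac\gamma2Q_{ii}-X_i$. Let $\mathcal E_X(n)=\min_{|B|=n}H_X(B)$.

**Lemma 3.** $\ \mathbb E\max(G(\mathcal E_X),0)\le C$.

*Proof.* Put $\delta_B=1_B-1_A$. Up to a term independent of $B$, which does not affect $G$,

$$H_X(B)=H(B)+\tfrac\gamma2Q[\delta_B]-X^0\cdot\delta_B.$$

With $\Xi=Q^{-1}[X^0]/2\gamma$ we have $|X^0\cdot\delta_B|\le\frac\gamma2Q[\delta_B]+\Xi$. So the displayed expression lies between $H(B)-\Xi$ and $H(B)+\gamma Q[\delta_B]+\Xi$. Consequently

$$G(\mathcal E_X)\le K+\frac CN\big(\Xi+Q[\delta_{B_+}]+Q[\delta_{B_-}]\big).$$

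Now use $\mathbb E\,\Xi=|S|/2$ and Lemma 2. ∎

## 3. Orthogonal polynomial argument

In Sections 3–6 we assume $0<\beta<2$ and take $\gamma=2-\beta$. Given $X$, the gas is then an orthogonal polynomial ensemble. The aim of this section is to show that its recurrence coefficients near the Fermi level are asymptotically those of the uniform weight.

Let $\mu$ be the measure on the unit circle with mass $e^{-V_X(x_i)}$ at $z=e^{i\theta_i}$. In the interval case, this mass is divided equally between $e^{\pm i\theta_i}$. Put $n=\kappa N$.

We use the following standard facts [17, Chapter 1], valid for degrees less than the number of atoms. Let $\varphi_j$ be the orthonormal polynomials, $\alpha_j$ the Verblunsky coefficients, and $\hat h_j$ the least squared norm of a monic polynomial of degree $j$. Then

$$\hat h_{j+1}=(1-|\alpha_j|^2)\hat h_j,\qquad\|z\varphi_j-\varphi_{j+1}\|^2=2-2(1-|\alpha_j|^2)^{1/2}. \tag{3.1}$$

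The function $b_j=z^{-j}\varphi_j/\overline{\varphi_j}$ on the circle extends to a Schur function, that is, an analytic function bounded by $1$ in the disc. It satisfies

$$b_{j+1}=\frac{zb_j-\bar\alpha_j}{1-\alpha_jzb_j}. \tag{3.2}$$

Finally, the Bernstein–Szegő identity states that

$$\int|P|^2d\mu=\int\Big|\frac P{\varphi_j}\Big|^2\frac{d\theta}{2\pi}\qquad(\deg P\le j). \tag{3.3}$$

**Lemma 4.** *There is a constant $C$ such that, for every $L$ and all sufficiently large $N$,*

$$\mathbb E\sum_{k=0}^L\log\frac1{1-|\alpha_{n+k}|^2}\le C. \tag{3.4}$$

*Proof.* By the Cauchy–Binet formula, $Z(j)=\sum_{|B|=j}e^{-H_X(B)}$ is the Gram determinant of $1,x,\dots,x^{j-1}$. So $h_j=Z(j+1)/Z(j)$ is the least squared norm of a monic polynomial of degree $j$ in $x$. Since $0\le\log Z(j)+\mathcal E_X(j)\le|S|\log2$,

$$\frac1{N-N_-}\sum_{j=N_-}^{N-1}\log h_j-\frac1{N_+-N}\sum_{j=N}^{N_+-1}\log h_j=G(-\log Z)\le G(\mathcal E_X)+C. \tag{3.5}$$

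We have $\hat h_{\kappa j}\le h_j$, and $h_j\le4\hat h_{\kappa j-1}$ for $j\ge1$. On the circle this is clear, as $\hat h_j$ is non-increasing. On the interval it follows from the maps $P(x)\mapsto z^jP(z+1/z)$ and $\Phi(z)\mapsto z^{1-j}\Phi(z)+z^{j-1}\Phi(1/z)$, applied to monic polynomials of degrees $j$ and $2j-1$ respectively.

So every term of the first sum in (3.5) is at least $\log\hat h_{n-1}$. Every term of the second is at most $\log(4\hat h_{n-1})$, and for large $N$ at least half of them are at most $\log(4\hat h_{n+L+1})$. Hence

$$\tfrac12\log(\hat h_{n-1}/\hat h_{n+L+1})\le G(\mathcal E_X)+C.$$

Now (3.1) and Lemma 3 give (3.4). ∎

Call a sequence of measures *quiet* at indices $m\to\infty$ if $\alpha_{m+k}\to0$ for each $k\in\mathbb Z$. A real trigonometric polynomial of mean zero can be written $f=f_++\overline{f_+}$, where $f_+$ is a polynomial in $z$ vanishing at $0$. Its conjugate function $\tilde f$ is given by $i\tilde f=f_+-\overline{f_+}$.

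**Lemma 5.** *If $\mu$ is quiet at $m$, then so is $e^f\mu$, and*

$$\big\|b_m(e^f\mu)-e^{i\tilde f}b_m(\mu)\big\|_{L^2(d\theta)}\to0 . \tag{3.6}$$

*Both assertions are uniform for $f$ of bounded degree with bounded coefficients.*

*Proof.* By (3.1), quietness means that $z^k\varphi_m=\varphi_{m+k}+o(1)$ in $L^2(\mu)$ for each $k\in\mathbb Z$. Write $e^{-f_+}=\sum c_kz^k$. The coefficients are uniformly summable and $c_0=1$. The polynomial $q=\sum_{k\le m}\bar c_k\varphi_{m-k}$ has degree $m$ and positive leading coefficient. In $L^2(\mu)$,

$$q=e^{-\overline{f_+}}\varphi_m+o(1),\qquad e^fq=e^{f_+}\varphi_m+o(1).$$

By the first relation, the norm of $q$ in $L^2(e^f\mu)$ tends to $1$. By the second, $e^fq$ is within $o(1)$ of a combination of the $\varphi_{m+k}$ with $k\ge0$. Hence the projection of $q$ in $L^2(e^f\mu)$ on the polynomials of lower degree tends to $0$.

It follows that the orthonormal polynomial of $e^f\mu$ is

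$$\varphi_m^f=q+o(1)=e^{-\overline{f_+}}\varphi_m+o(1).$$

The same holds at each index $m+k$, so $e^f\mu$ is quiet by (3.1).

Apply (3.3) with $j=m$ to $\varphi_m^f-q$ and to $z^k\varphi_{m-k}-\varphi_m$. This gives $\varphi_m^f/\varphi_m=e^{-\overline{f_+}}+o(1)$ in $L^2(d\theta)$. Then (3.6) follows from the inequality $|u/\bar u-v/\bar v|\le2|u-v|/|v|$. ∎

By a diagonal argument, the lemma has the following equivalent form. The errors are as small as we please once $m$ is large and $|\alpha_{m+k}|$ is sufficiently small over a sufficiently long fixed window of values of $k$.

The next proposition is the central step. The function $r$ in its proof is a reflection coefficient, as in the scattering theory of orthogonal polynomials [18,19]. The idea of identifying a limit of recurrence coefficients by showing it to be reflectionless is familiar from Remling's work [20].

**Proposition 6.** *For every $K$-admissible sequence and every $k\in\mathbb Z$, $\alpha_{n+k}(\mu)\to0$ in probability.*

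*Proof.* The Schur functions form a compact set under locally uniform convergence. Pass to a subsequence along which $(b_n,(\alpha_{n+k})_{k\ge0})$ converges in law, to $(b_0^\infty,(a_k)_{k\ge0})$ say. By Lemma 4 and Fatou's lemma,

$$\pi_\infty:=\prod_{k\ge0}(1-|a_k|^2)>0\quad\text{almost surely}. \tag{3.7}$$

Define $b_L^\infty$ from $b_0^\infty$ and the $a_k$ by the recursion (3.2). It is the limit in law of $b_{n+L}$. We first show that, for each $j\in\mathbb Z$,

$$\int z^{-L-j}\,b_L^\infty\,\frac{d\theta}{2\pi}\to0\quad\text{in mean square as }L\to\infty . \tag{3.8}$$

Fix $J$, and let $Y=(\gamma/2)^{1/2}\sum_{k\le J}\xi_ke_k$ with independent standard Gaussians $\xi_k$. By Lemma 1(a), for large $N$ we can realize $X^0$ as $Y|_S$ plus an independent Gaussian vector, both independent of $A$. Thus $\mu=e^Y\mu'$ with $\mu'$ independent of $Y$. Since $|b_{n+L}(\mu')|\le1$,

$$\mathbb E\Big|\int z^{-L-j}e^{i\tilde Y}b_{n+L}(\mu')\frac{d\theta}{2\pi}\Big|^2\le\iint e^{-\frac12\operatorname{var}(\tilde Y(\theta)-\tilde Y(\theta'))}\frac{d\theta\,d\theta'}{4\pi^2}=:\varepsilon_J . \tag{3.9}$$

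The series $\sum_k(\sin k\theta-\sin k\theta')^2/k$ diverges for almost every $(\theta,\theta')$. Hence $\varepsilon_J\to0$ as $J\to\infty$.

By (3.7), $a_k\to0$ almost surely. Apply Lemma 5 to $\mu$, with $m=n+L$ and $f=-Y$. The law of $Y$ does not depend on $N$, and the norm in (3.6) is bounded, so

$$\lim_{L\to\infty}\limsup_{N\to\infty}\mathbb E\big\|b_{n+L}(\mu)-e^{i\tilde Y}b_{n+L}(\mu')\big\|_{L^2(d\theta)}^2=0 .$$

The integral in (3.8) is a Taylor coefficient, and so is a bounded continuous function of the Schur function. The upper limit of its mean square is therefore at most $\varepsilon_J$. As $J$ is arbitrary, (3.8) follows.

We now compute the same limit for a fixed realization satisfying (3.7). The Wall polynomials are defined on the circle by $u_1=a_0$, $v_1=1$ and

$$u_{L+1}=u_L+a_Lz^L\overline{v_L},\qquad v_{L+1}=v_L+a_Lz^L\overline{u_L}.$$

They have the following properties [17,21]:

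- $v_L(0)=1$, and $v_L$ has no zeros in the closed disc;
- $|v_L|^2-|u_L|^2=\pi_L:=\prod_{k<L}(1-|a_k|^2)$ on the circle;
- $F_L=u_L/v_L$ converges locally uniformly to the Schur function $F$ with Schur parameters $(a_k)$.

Moreover, Szegő's theorem gives $\int\log(1-|F|^2)\,d\theta/2\pi=\log\pi_\infty$.

Put $D_L=\pi_L^{1/2}/v_L$, so that $|F_L|^2+|D_L|^2=1$ on the circle. Induction on (3.2) shows that, almost everywhere on the circle,

$$z^{1-L}b_L^\infty=\frac{D_L}{\overline{D_L}}\;\frac{zb_0^\infty-\overline{F_L}}{1-zb_0^\infty F_L}. \tag{3.10}$$

Any locally uniform limit point $D$ of the $D_L$ satisfies $|F|^2+|D|^2\le1$ and $D(0)=\pi_\infty^{1/2}$. By Jensen's inequality,

$$\log\pi_\infty\le\int\log|D|^2\frac{d\theta}{2\pi}\le\int\log(1-|F|^2)\frac{d\theta}{2\pi}=\log\pi_\infty .$$

So $D$ is the outer function with $|D|^2=1-|F|^2$, and this modulus is positive almost everywhere. The pairs $(F_L,D_L)$ converge weakly in $L^2\oplus L^2$ to $(F,D)$, which has the same norm, so they converge strongly. Hence (3.10) converges boundedly in measure to

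$$r=\frac D{\overline D}\;\frac{zb_0^\infty-\overline F}{1-zb_0^\infty F}.$$

By (3.8), all Fourier coefficients of $r$ vanish almost surely. Therefore $\overline F=zb_0^\infty$ on the circle. The left side has only non-positive frequencies and the right side only positive ones. So $F=b_0^\infty=0$, and every $a_k$ is zero.

This proves the claim for $k\ge0$, and shows that $b_n\to0$ locally uniformly, in probability. Negative $k$ follow successively from $\bar\alpha_j=-b_{j+1}(0)$ and $zb_j=(b_{j+1}+\bar\alpha_j)/(1+\alpha_jb_{j+1})$. ∎

The passage from recurrence coefficients to fluctuations is that of [11,12]. Only the covariance is needed here, and it can be computed directly. Let $\Pi$ be the projection on polynomials in $x$ of degree less than $N$. At $\beta=2$,

$$\operatorname{cov}\Big(\sum f,\sum g\Big)=\operatorname{tr}\big(\Pi g(1-\Pi)f\Pi\big). \tag{3.11}$$

Suppose $\mu$ is quiet at $n$. On the circle take $f=z^k$ and $g=z^l$, with $k>0$ and $l\in\mathbb Z$. Only $\varphi_{N-k},\dots,\varphi_{N-1}$ contribute to the trace, which tends to $k\delta_{k,-l}$.

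On the interval the orthonormal polynomials are [17, Section 13.1]

$$p_j=[2(1-\alpha_{2j-1})]^{-1/2}\big(z^{-j}\varphi_{2j}+z^j\overline{\varphi_{2j}}\big).$$

Hence $2\cos k\theta\cdot p_j=p_{j+k}+p_{j-k}+o(1)$ for $j-N$ fixed. For $f=2\cos k\theta$ and $g=2\cos l\theta$ the trace then tends to $k\delta_{kl}$. In both geometries the limiting covariance is $\frac12\sigma(f,g)$.

Fix $J$, and put $T=(\mathcal L(e_k))_{k\le J}$ and $\Psi_X(t)=\log\mathbb E[e^{t\cdot T}\mid X]$. The Hessian of $\Psi_X$ at $t$ is the covariance matrix of $T$ for the measure $e^{\sum t_ke_k}\mu$. By Proposition 6 and Lemma 5, for every $R$,

$$\sup_{|t|\le R}\big\|\nabla^2\Psi_X(t)-\tfrac12\mathrm{Id}\big\|\to0\quad\text{in probability}. \tag{3.12}$$

Since this holds for every $K$-admissible sequence, it holds uniformly over $K$-admissible pairs.

## 4. A signature inequality

Formula (3.12) does not control the conditional mean of $T$, which could itself fluctuate. To exclude this we use two inequalities which hold in every environment. They rest on the theory of Lorentzian polynomials [22,23], and the induction below is the one used there (see also [24]). Such polynomials have been applied to linear statistics of the Gaussian $\beta$-ensemble by Zhang [25].

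**Lemma 7.** *Let $0<\beta<2$, and consider any gas (1.1).*

*(a) On every finite subset of $\mathbb C\setminus\Gamma$, the kernel*

$$|z-z'|^\beta\,\mathbb E\prod_j|z-x_j|^\beta|z'-x_j|^\beta \tag{4.1}$$

*has at most one positive eigenvalue.*

*(b) There is a constant $C$, depending only on $\beta$, such that $\mathbb Ee^{\mathcal L(f)}\le\exp(C\|f\|_{C^2}^2)$ for all real $f\in C^2(\Gamma)$.*

*Proof.* By weak approximation at fixed $N$, we may assume that $\mu_N$ has finite support.

Let $\Theta$ be a symmetric matrix with positive off-diagonal entries, non-negative diagonal, and at most one positive eigenvalue. For $d$ between $2$ and the size of $\Theta$, set

$$g(t)=\sum_{|B|=d}\ \prod_{\{i,j\}\subset B}\Theta_{ij}\prod_{i\in B}t_i .$$

We claim that the Hessian $\mathsf H$ of $g$ at any positive $t$ has exactly one positive eigenvalue. For $d=2$ it is $\Theta$ with its diagonal removed, and the claim is clear.

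For $d>2$, each $\partial_ig$ is a polynomial of the same kind in the variables $\Theta_{ij}t_j$, $j\ne i$. By induction its Hessian $M_i$ satisfies the reverse Cauchy–Schwarz inequality $M_i[v]\le(v^TM_it)^2/M_i[t]$. Multiply by $t_i$, sum over $i$, and use Euler's identity. The result is

$$\mathsf H\le\mathsf H\mathsf D\mathsf H,\qquad\mathsf D=\operatorname{diag}\Big(\frac{t_i}{(d-1)\partial_ig}\Big).$$

So $\mathsf{DH}$ has no eigenvalue in $(0,1)$. Since $\mathsf{DH}t=t$, the Perron–Frobenius theorem shows that $1$ is its largest eigenvalue and is simple. This proves the claim.

For compactly supported signed measures put $\Theta(m,m')=\iint|z-z'|^\beta m(dz)m'(dz')$. By Schoenberg's theorem [26] this form is negative semidefinite on measures of total mass zero, so its matrices have at most one positive eigenvalue.

Take as indices the unit masses at the sites, together with some further measures, such that all off-diagonal entries are positive and the diagonal is non-negative. Let $d=N+2$. Give each site its weight under $\mu_N$, and let the further variables tend to $0$. The block of $\mathsf H$ belonging to the further measures has zero diagonal, and its other entries are proportional to

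$$\mathcal K(m,m')=\Theta(m,m')\,\mathbb E\prod_j\Theta(m,\delta_{x_j})\Theta(m',\delta_{x_j}).$$

Point masses give (a).

For (b), consider first the circle. The Fourier coefficients $\vartheta_k$ of $|1-e^{i\theta}|^\beta$ satisfy $\vartheta_0>0$ and $-\vartheta_k\asymp|k|^{-1-\beta}$ for $k\ne0$. Given a real trigonometric polynomial $f$ of mean zero, put

$$m_\pm=\Big(\frac1{\vartheta_0}\pm\varepsilon\sum_k\frac{\hat f_k}{\vartheta_k}e^{ik\theta}\Big)\omega,\qquad\|f\|_*^2=\vartheta_0\sum_k\frac{|\hat f_k|^2}{|\vartheta_k|}.$$

Then $\Theta(m_\pm,\delta_x)=1\pm\varepsilon f(x)$ and $\Theta(m_s,m_{s'})=(1-ss'\varepsilon^2\|f\|_*^2)/\vartheta_0$. These are positive for small $\varepsilon$.

Use $R$ copies of each of $m_\pm$, test the block on vectors constant on the copies, and let $R\to\infty$. This gives

$$\mathcal K(m_+,m_+)\,\mathcal K(m_-,m_-)\le\mathcal K(m_+,m_-)^2 .$$

At order $\varepsilon^2$ this inequality reads $\operatorname{var}\sum f\le\|f\|_*^2\le C\|f\|_{C^2}^2$. The bound extends to $C^2$ by approximation.

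It also holds on the interval. Indeed, the map $x\mapsto(x-i)/(x+i)$ changes $|x-y|$ only by one-body factors, and $f$ can be extended from the image arc to the circle with comparable $C^2$ norm.

Finally, the second derivative of $\log\mathbb Ee^{t\mathcal L(f)}$ is the variance in the environment $e^{tf}\mu_N$. Integrating twice gives (b). ∎

## 5. The global fluctuation formula

We prove (1.3) under the following hypothesis, which contains that of Theorem 1.

**(M)** The gas (1.1) can be coupled with a random pair $(S,V)$ so that, given $(S,V)$, it is the lattice gas (1.5). The ratio $|S|/N$ is bounded by a constant. For each $\varepsilon>0$ there is $K$ such that, for large $N$, the pair is $K$-admissible with probability at least $1-\varepsilon$.

The field $X$ is constructed conditionally on $(S,V)$, and all conditioning below includes $(S,V)$. The statistics $\mathcal L(f)$ are still centred by their unconditional means. By its uniformity, (3.12) remains valid.

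By Lemma 7(b) we may pass to a subsequence along which $(\mathcal L(e_k))_{k\ge1}$ converges in law. By the same bound and polynomial approximation, the limit

$$\Lambda(f)=\lim_{N\to\infty}\log\mathbb Ee^{\mathcal L(f)}-\frac{\sigma^2(f)}{2\beta} \tag{5.1}$$

exists and is continuous on $C^2(\Gamma)$. We must show that $\Lambda=0$.

**Lemma 8.** *There is a centred random linear functional $\ell$ on $C^2(\Gamma)$ such that $\Lambda(f)=\log\mathbb Ee^{\ell(f)}$.*

*Proof.* Fix $J$ and $0<\tau<\gamma$. By Lemma 1(a), the matrix $Q'=\gamma Q-\tau\sum_{k\le J}e_ke_k^T$ on the sites is positive definite for large $N$. So we can write $X^0=\sqrt\tau\sum_{k\le J}\xi_ke_k+X^1$, where $\xi$ is standard Gaussian, $X^1$ has covariance $Q'$, and $A,\xi,X^1$ are independent given $(S,V)$. Define

$$W=\tau T+\sqrt\tau\,\xi,\qquad X'=X-\sum_{k\le J}W_ke_k .$$

Up to a shift determined by $S$, the vector $X'$ equals $X^1+Q'1_A$. Hence $\xi$ is independent of $(T,X')$.

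The product of the Gaussian densities of $W$ and $X'$ given $A$ depends on $A$ only through the factor $\exp(X\cdot1_A-\frac\gamma2Q[1_A])$. So the law of $A$ given $(W,X')$ is again proportional to $e^{-H_X}$.

Let $m=\nabla\Psi_X(-W)$. This is the mean of $T$ for the energy $H_{X'}$, so it is a function of $X'$. The vectors $T$ and $W$ are tight. By (3.12), the conditional log-Laplace transform of $\zeta=T-m-W/2$, given $(W,X')$, tends to $|t|^2/4$ in probability. In particular $m$ is tight. In a joint subsequential limit,

$$T=m+\tfrac12W+\zeta,\qquad W=\tau T+\sqrt\tau\,\xi .$$

Here $\zeta$ is centred Gaussian with covariance $\frac12\mathrm{Id}$ and independent of $(m,W)$, while $\xi$ is independent of $(m,T)$. Therefore $\phi(t)=\mathbb E[e^{it\cdot T}\mid m]$ satisfies

$$\phi(t)=\exp\Big(it\cdot m-\frac{2+\tau}8|t|^2\Big)\,\phi(\tau t/2).$$

Since $\tau<2$, iteration shows that, given $m$, the vector $T$ is Gaussian with covariance $\mathrm{Id}/(2-\tau)$.

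Thus $e^{|t|^2/(4-2\tau)}\,\mathbb Ee^{it\cdot T}$ is a characteristic function. Let $\tau\uparrow2-\beta$. By Lévy's continuity theorem, $e^{|t|^2/2\beta}\,\mathbb Ee^{it\cdot T}$ is also a characteristic function.

The resulting laws are consistent in $J$. They define variables $\ell(e_k)$ such that the limit of $T$ has the law of $(\ell(e_k))_{k\le J}$ plus an independent centred Gaussian vector of covariance $\mathrm{Id}/\beta$. With $\ell(1)=0$, this proves the lemma for polynomial $f$. The bound in Lemma 7(b) passes to $\ell$ and extends it to $C^2(\Gamma)$. ∎

It remains to show that $\ell=0$. As in the linear response argument of [3], we probe the system with external charges.

For $0<|u|<1$ define a point $z(u)$ and its image $z^*(u)$. On the circle they are $u$ and $1/\bar u$. On the interval they are $u+1/u$ and its complex conjugate. Up to additive constants, $\beta\log|z(u)-x|$ and $\beta\log|z^*(u)-x|$ both equal, on $\Gamma$,

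$$f_u=-\beta\sum_{k\ge1}\frac{\operatorname{Re}(u^ke^{-ik\theta})}k\qquad\text{or}\qquad f_u=-2\beta\sum_{k\ge1}\frac{\operatorname{Re}(u^k)\cos k\theta}k \tag{5.2}$$

in the two geometries respectively. Since $\mathbb E\,\ell(e_k)^2$ grows at most polynomially, $\lambda(u)=\ell(f_u)$ is a random harmonic function in the disc, with $\lambda(0)=0$. Its coefficients are non-zero multiples of the $\ell(e_k)$. So it suffices to prove that $\lambda=0$.

By (5.2), $e^{\sigma(f_u,f_{u'})/\beta}$ equals $|1-u\bar u'|^{-\beta}$ on the circle, and $|1-u\bar u'|^{-\beta}|1-uu'|^{-\beta}$ on the interval. Put $s(u,u')=|u-u'|/|1-u\bar u'|$ and

$$\mathsf k(u,u')=\begin{cases}s(u,u')^\beta+1&\text{on the circle},\\ s(u,u')^\beta+s(u,\bar u')^\beta&\text{on the interval}.\end{cases}$$

For $h\in C^2(\Gamma)$, apply Lemma 7(a) in the environment $e^h\mu_N$ at the points $z(u)$ and $z^*(u)$. Remove the positive factors which depend on one point only, let $N\to\infty$, and test on vectors taking equal values at a point and its image. We find that

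$$\mathsf k(u,u')\,e^{\Lambda(h+f_u+f_{u'})}\quad\text{has at most one positive eigenvalue.} \tag{5.3}$$

Cases in which points coincide follow by continuity.

We first use (5.3) to bound $\lambda$. Let $u=\rho e^{i\theta}$ and $u'=\rho e^{i\theta'}$, with $\frac12\le\rho<1$. Then $\mathsf k\le2$ and $\mathsf k(u,u)\ge|\frac12\sin\theta|^\beta$. Put $c(\theta)=\log2-\beta\log|\frac12\sin\theta|$. The $2\times2$ principal minors of (5.3) are non-positive, so

$$\Lambda(h+2f_u)+\Lambda(h+2f_{u'})-2\Lambda(h+f_u+f_{u'})\le c(\theta)+c(\theta').$$

Since $h$ is arbitrary, this bounds all second differences of the sequence $\Lambda(j(f_u-f_{u'}))$, $j\in\mathbb Z$. The sequence is non-negative and vanishes at $j=0$, so it is at most $j^2(c(\theta)+c(\theta'))$. Average over $\theta'$, using the convexity of $\Lambda$ and the fact that $f_{u'}$ averages to zero. This gives

$$\log\mathbb E\,e^{j\lambda(\rho e^{i\theta})}\le j^2(c(\theta)+C),\qquad j\in\mathbb Z. \tag{5.4}$$

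In particular $\mathbb E\lambda(\rho e^{i\theta})^2\le C(1+c(\theta))^2$, which is integrable in $\theta$. The integrals $\int\lambda(\rho e^{i\theta})^2d\theta$ increase with $\rho$, so they are almost surely bounded. Hence $\lambda$ is the Poisson integral of its radial limits $\lambda_\theta$. By (5.4), for almost every $\theta$ we have $\mathbb E\lambda_\theta=0$, and $e^{\lambda(\rho e^{i\theta})}\to e^{\lambda_\theta}$ in mean square.

Normalize these positive random variables to unit vectors $v_u$ and $v_\theta$ in $L^2(\mathbb P)$. By (5.3) with $h=0$, the quadratic form

$$g\mapsto\iint g(\theta)g(\theta')\,\mathsf k(u,u')\,\mathbb E[v_uv_{u'}]\,d\theta\,d\theta'$$

on bounded real functions is not positive definite on any two-dimensional subspace. As $\rho\to1$, $\mathsf k(u,u')\to2$ for almost every $(\theta,\theta')$. By bounded convergence the form tends to $2\|\int g(\theta)v_\theta\,d\theta\|^2$, which must have the same property.

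So the vectors $\int g\,v_\theta\,d\theta$ all lie on one line, and then so does almost every $v_\theta$. Being positive unit vectors, the $v_\theta$ coincide. Thus $\lambda_\theta-\lambda_{\theta'}$ is non-random for almost every $(\theta,\theta')$, and it is zero because its mean is zero. It follows that $\lambda$ is constant, and $\lambda=\lambda(0)=0$.

Hence $\Lambda=0$ along every convergent subsequence. This proves (1.3) under (M), and with it Theorem 1. ∎

## 6. Continuous weights

Theorem 2 will follow once (M) is verified. We do this by hiding the particles among independent random points. Write $w=w_N$. Constants now depend on $\beta$, $p$ and the bounds in (1.8).

We first compare the gas with independent particles. Divide $\Gamma$ into $N$ arcs of equal $\omega$-measure, each of diameter at most $2\pi/N$. Let $B$ consist of one independent $\omega$-distributed point in each arc. Since $\iint\log|x-y|\,d\omega\,d\omega=0$, subtracting the contributions of the diagonal pairs of arcs gives $\mathbb E\log\Delta(B)^2\ge N\log(N/2\pi)$. By Jensen's inequality,

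$$\int\Delta^\beta\prod_jw(x_j)\,d\omega^N\ge\frac{N!}{N^N}\Big(\frac N{2\pi}\Big)^{\beta N/2}e^{N\int\log w\,d\omega}\ge C^{-N}N^{\beta N/2}.$$

By (1.9), the density of the gas with respect to $\omega^N$ is therefore at most $C^N\prod w(x_j)$. Its $L^p$ norm is at most $C^N$.

Let $P$ be an independent Poisson process of intensity $8N\omega$. Replace it by the empty set if it has more than $9N$ points, an event of vanishing probability. Put $S=A\cup P$ and $V=-\log w$. Given $|P|$, the points of $P$ are independent with law $\omega$. Hence, given $S$, the set $A$ is the lattice gas (1.5). Also $|S|\le10N$.

Given $M=|S|$, the density of the labelled points of $S$ with respect to $\omega^M$ has $L^p$ norm at most $C^N$. By the inequalities of Hölder and Jensen, any function $\Phi\ge0$ of these points with $\int e^{\Phi}d\omega^M\le C^N$ has mean $O(N)$. We use this twice.

First take $\Phi=\sum_S\log_+w$. With (1.9), this gives

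$$\mathcal E(N)\ge-\tfrac\beta2N\log N-O_{\mathbb P}(N), \tag{6.1}$$

where $O_{\mathbb P}(N)$ denotes $N$ times a tight sequence.

Next take $\Phi=\sum_g\log(1+(Ng)^{-1/2})$, the sum being over the angular gaps $g$ between consecutive sites. By Dirichlet's integral, a product of $k$ distinct factors $g^{-1/2}$ has mean at most $(CM)^{k/2}$ under $\omega^M$. Expanding the product gives $\int e^\Phi d\omega^M\le C^N$. Since $\sum_i\log(1/Nr_i)\le4\Phi$, the constant in (1.6) is tight.

It remains to find about $2N$ sites of low energy. Rescale the range of $\theta$ to $[0,2N]$, so that the Poisson process has rate $4$, and extend the process to the half line. Put $y_0=0$, and let $y_j$ be its first point after $\max(y_{j-1}+\frac14,j)$. The delays $d_j=y_j-j$ obey

$$d_j=(d_{j-1}-\tfrac34)_++\eta_j,$$

with independent exponential variables $\eta_j$ of mean $\frac14$. Thus $\mathbb Ee^{d_j}\le\frac43(1+e^{-3/4}\mathbb Ee^{d_{j-1}})$, and these moments are bounded.

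Let $B$ consist of the $y_j$, $j\ge1$, which lie in $[0,2N]$. The exponential bound on the delays shows that $|B\cap[0,y]|-y$ has bounded second moment, uniformly in $y\le2N$. Consequently $|B|=2N-O_{\mathbb P}(1)$, and $\mathbb E(\sum_{x\in B}\chi_x(I))^2\le C$ for every arc $I$.

The points of $B$ are separated in angle by at least $t_0=\pi/8N$. For $t<t_0$ and distinct $x,y\in B$ we have $\int\chi_x\chi_y\,d\phi=-\kappa t^2/2\pi\le0$. Also $\int\chi_x^2\,d\phi\ge t-\kappa t^2/2\pi$ for every $t$. So (2.2) gives

$$-\log\Delta(B)^2\le\int_{t>t_0}\Big(\sum_{x\in B}\chi_x\Big)^2d\nu-|B|(\log N-C).$$

The integral has mean $O(N)$. So does $\sum_P|\log w|$, by (1.8). Hence

$$\mathcal E(|B|)\le-\tfrac\beta2|B|\log N+O_{\mathbb P}(N). \tag{6.2}$$

Take $N_-=0$ and $N_+=|B|$. By (6.1) and (6.2),

$$G(\mathcal E)=\frac{|B|}{|B|-N}\Big(\frac{\mathcal E(|B|)}{|B|}-\frac{\mathcal E(N)}N\Big)\le O_{\mathbb P}(1).$$

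This verifies (M) and proves Theorem 2. ∎

## 7. An exact calculation at β = 2

The restriction $\beta<2$ can be tested on a solvable example. Let $\beta=2$, fix $0<a<1$, and give the site $e^{i\pi j/N}$, $0\le j<2N$, the weight $1+a(-1)^j$. By the Remark in Section 1, this sequence is admissible.

The normalized moments of the weight vanish at orders $1,\dots,N-1$, and the moment of order $N$ is $a$. So $1,z,\dots,z^{N-1}$ are orthogonal, and the projection of $z^N$ on their span is the constant $a$. Formula (3.11) gives, for every $N$,

$$\operatorname{var}\sum_j\cos\theta_j+\operatorname{var}\sum_j\sin\theta_j=1-a^2 . \tag{7.1}$$

Macroscopic electrostatics predicts the value $1$. Taking $a$ close to $1$ proves Theorem 3 for $\beta=2$. The same calculation for $w_N=1+a\cos N\theta$ gives $1-a^2/4$, so Theorem 2 also fails at $\beta=2$.

For a coupling $\beta>2$, apply the construction (2.5) to this lattice example, with $\gamma=\beta-2$. Given $X$, we obtain a gas at coupling $\beta$ on the same sites. By (7.1) and the law of total variance, the conditional variance of $\sum\cos\theta_j$ has mean at most $1-a^2$. By Lemma 3, the positive part of the charge gap has mean at most $C$.

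Markov's inequality now provides, for each large $N$, a realization of $X$ with variance at most $3(1-a^2)$ and charge gap at most $3C$. The corresponding potentials $V_X$ form an admissible sequence. Choosing $3(1-a^2)\le\varepsilon$ completes the proof of Theorem 3. ∎
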